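# Bernstein–von Mises Theorems and Exact Coverage for Bayesian Synthetic Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian synthetic controls deliver a counterfactual and a measure of its uncertainty from one posterior. Martinez and Vives-i-Bastida justify them with a Bernstein–von Mises theorem for Gaussian priors and one factor. It requires $J^2\log J=o(T)$, where $J$ counts donors and $T$ counts pre-treatment periods. We extend that predictive result to log-concave priors and several factors under $J=o(T)$, and show that this rate cannot be relaxed. We then prove a finer theorem, also under $J=o(T)$, for Dirichlet priors on the simplex. It gives a normal approximation in total variation to the posterior of the synthetic outcome, on the scale of its own spread, and the sampling distribution of the posterior mean. With the flat prior, and unless an explicit bias constant vanishes, credible intervals for the treated unit's factor component have nominal limiting coverage if and only if $J^{3/2}\ll T\ll J^2$. An explicit tempering of the likelihood gives nominal coverage whenever $J\log J=o(T)$. Shocks may be non-Gaussian and heteroskedastic across units.

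## 1. Introduction

A synthetic control predicts the untreated outcome of a treated unit by a weighted average of untreated donors (Abadie and Gardeazabal 2003; Abadie, Diamond and Hainmueller 2010). Placing a prior on the weights gives intervals at little extra cost. Whether these intervals are valid in repeated samples is less clear. When outcomes follow a factor model, the regression behind the likelihood is only a working model. Moreover, the donor pool must grow if the donors' shocks are to average out, so most weights lie close to the boundary of the simplex.

Three lines of work bear on this problem. First, Ferman (2021) shows that synthetic controls can recover the treated unit's factor loadings when there are many donors. Frequentist intervals come from conformal and prediction arguments (Chernozhukov, Wüthrich and Zhu 2021; Cattaneo, Feng and Titiunik 2021), or from estimating the factors (Bai and Ng 2021).

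Second, priors that respect the simplex, exactly or approximately, are developed by Goh and Yu (2022), Xu and Zhou (2025), and Lee, Lim, Kim and Wang (2026). Bonander et al. (2026) study posterior consistency for related panel methods. Our starting point is Theorem 6 of Martinez and Vives-i-Bastida (2022), henceforth MV. It states that the posterior predictive distribution and its maximum likelihood counterpart merge in total variation when $J^2\log J=o(T)$.

Third, there are Bernstein–von Mises (BvM) theorems in growing dimension (Bontemps 2011; Katsevich 2023) and at a boundary in fixed dimension (Bochkina and Green 2014; Brunel 2026). Closest in spirit to our main result is Lee, Deb and Mukherjee (2025), who obtain limit laws and coverage formulas for linear functionals when the prior does not wash out. They use compactly supported product priors and a bounded information matrix. For random designs they require, in our notation, $J\ll T^{2/3}$. A simplex prior is not a product, and a factor design has diverging eigenvalues.

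The theorem of MV concerns a Gaussian prior whose mean already reproduces the treated loading, whereas their `bsynth` package uses the flat Dirichlet prior. Also, the two distributions it compares are dominated by the treated unit's own shock, so the comparison cannot detect whether the uncertainty coming from the weights is correct. This leaves a question open: *when does the spread of a simplex posterior match the sampling error of the synthetic control?*

We make two contributions. The first is to prove the predictive theorem under $J=o(T)$, for a class of priors that includes both the Gaussian prior of MV and the flat Dirichlet prior, and to show that this rate is sharp (Theorem 1).

The second, and main, contribution answers the question above. Theorem 3 is a BvM theorem at the scale of the posterior spread, valid for Dirichlet priors throughout the range $J=o(T)$. It yields the limiting coverage of credible intervals, with transitions at $T\asymp J^{3/2}$ and $T\asymp J^2$. It also yields a tempering rule with nominal coverage whenever $J\log J=o(T)$. The proof couples the posterior to a product measure, using a bound on the effect of linear constraints that does not depend on $J$.

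Section 2 sets out the factor model. Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2. The Frequentist Synthetic Control

### 2.1. Synthetic control for one treated unit

Unit 1 is treated after period $T$, and units $j=2,\dots,J+1$ are never treated. Let $y_1\in\mathbb R^T$ and $X\in\mathbb R^{T\times J}$ hold the pre-treatment outcomes of the treated unit and of the donors. Let $x\in\mathbb R^J$ hold the donors' outcomes in period $T+1$. Weights $w$ give the synthetic outcome $x'w$ and the loss
$$L(w)=\|y_1-Xw\|^2/T.$$

The Gaussian pseudo-maximum likelihood estimator $\hat w$ minimizes $L$ over a set $\mathcal W$, which is either $\mathbb R^J$ or the simplex $\Delta^J$. Its predictive distribution is
$$\Phi^{MLE}=N\big(x'\hat w,\,L(\hat w)\big).$$

All limits are taken as $J,T\to\infty$, and $A\ll B$ means $A=o(B)$. The letter $Z$ denotes a standard normal variable independent of everything else.

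### 2.2. Linear factor model

Untreated outcomes are $Y_{it}(0)=\lambda_i'F_t+\epsilon_{it}$. The loadings $\lambda_i\in\mathbb R^r$ are non-random and may change with $J$. The donors' loadings form the columns of $\Lambda$.

**(A1) Factors.** The number $r$ is fixed and the factors are non-random. The matrix $S=T^{-1}\sum_{t\le T}F_tF_t'$ converges to a positive definite $\Sigma$, and $F_{T+1}=f$ is fixed.

**(A2) Idiosyncratic shocks.** The $\epsilon_{it}$ are independent, with mean zero, variances $\sigma_i^2\ge\underline\sigma^2>0$, and uniformly bounded sub-Gaussian norms. The variance $\sigma_1^2$ is fixed.

The model of MV has one i.i.d. Gaussian factor and i.i.d. Gaussian shocks. It satisfies A1–A2 conditionally on the factor.

We call $\mu_*=\lambda_1'f$ the *signal*. It is the quantity that a synthetic control can estimate consistently, and it is the target in MV. The missing outcome is $\mu_*+\epsilon_{1,T+1}$.

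### 2.3. Overlap

The main theorem needs the treated unit to lie well inside the donor pool. Put $b_j=\lambda_j-\lambda_1$.

**(A3) Overlap.**

(a) The $b_j$ are uniformly bounded. The empirical distribution of $(b_j,\sigma_j)$ converges weakly to the law of a pair $(b,\sigma)$ with $\operatorname{Var}(b)$ positive definite.

(b) There are $\eta\in\mathbb R^r$ and $c_0>0$ such that $1+\eta'b_j\ge c_0$ for all $j$ and $J$, and $\mathbb E[b/(1+\eta'b)]=0$.

Write $\rho=1/(1+\eta'b)$. Then $\mathbb E\rho b=0$, and hence $\mathbb E\rho=1$. So weights proportional to $1/(1+\eta'b_j)$ recover $\lambda_1$ in the limit and have squared norm $O(1/J)$. They are the empirical likelihood weights (Owen 2001), which Liao, Shi and Zheng (2025) also consider for synthetic controls.

For example, suppose the $b_j$ take values in a fixed finite set, each with positive limiting frequency, and zero is interior to its convex hull. Then $\mathbb E\log(1+\eta'b)$ has an interior maximizer, which satisfies (b). None of our procedures uses $\eta$.

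## 3. The Bayesian Synthetic Control

### 3.1. Bayesian model

The working model is $y_1\mid X,w\sim N(Xw,\sigma_y^2I)$, with a non-random prior density $\pi$. The posterior is
$$\Pi(dw)\propto e^{-nL(w)/2}\,\pi(w)\,dw,\qquad n=T/\sigma_y^2.$$
The prior $\mathrm{Dir}(a)$ has density proportional to $\prod_jw_j^{a-1}$ on $\Delta^J$. We take $a\ge1$ fixed.

Let $\hat\mu$ and $\hat V$ be the posterior mean and variance of $x'w$, and let $I_\alpha$ be its equal-tailed $1-\alpha$ credible interval. The posterior predictive distribution $Q$ is the posterior law of $x'w+\sigma_yZ$. We consider two choices of $\sigma_y$.

**(B1) Standard likelihood.** $\sigma_y$ is a function of the pre-treatment data, and $\sigma_y\overset p\to\sigma_1$.

**(B2) Tempered likelihood.** $\sigma_y$ is non-random, $J\ll n\ll J^2$, and $n^2\log J\ll TJ^2$.

### 3.2. Bernstein–von Mises result for prediction

**Theorem 1 (Predictive BvM).** *Assume A1, A2 and B1.*

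1. *Let $\pi$ be a log-concave density on $\mathbb R^J$ or on an affine subspace. Suppose that, for some non-random $w^\circ\in\mathcal W$,*
$$\varepsilon^2:=\|\Lambda w^\circ-\lambda_1\|^2+\|w^\circ\|^2+\frac JT+\frac1T\log\frac{\sup\pi}{\pi(w^\circ)}\to0.$$
*Then $\hat\mu-\mu_*=O_p(\varepsilon)$, and*
$$\|Q-\Phi^{MLE}\|_{TV}\overset p\to0,\qquad\|Q-N(\mu_*,\sigma_1^2)\|_{TV}\overset p\to0.$$

2. *Let $\pi=\mathrm{Dir}(a)$, $r=1$ and $f\ne0$. Suppose the $b_j$ are bounded and their average is bounded away from zero. If $T/J$ has a finite positive limit, then $\|Q-N(\mu_*,\sigma_1^2)\|_{TV}$ does not tend to zero in probability.*

We read Theorem 6 of MV as a statement about predictive laws, because its proof compares two normal laws with limiting variance $\sigma_1^2$. Part 1 then contains it. Take $w^\circ$ to be the mean of their Gaussian prior. The logarithmic term is zero, and their conditions on the prior mean make the first two terms vanish. Their rate $J^2\log J=o(T)$ becomes $J=o(T)$, and their further conditions on prior variances, loadings and design are not needed.

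For the flat Dirichlet prior the logarithmic term is again zero, so suitable weights $w^\circ$ only have to exist. Part 2 applies even when they do exist. Hence $J=o(T)$ cannot be weakened to $J=O(T)$ in part 1.

When $\epsilon_{1,T+1}$ is Gaussian, Theorem 1 validates predictive intervals for the missing outcome, and therefore for the treatment effect. It does not validate $I_\alpha$ as an interval for the signal. At the rate assumed by MV, that interval fails.

**Theorem 2 (Failure with few donors).** *Assume A1, A2 and B1, with Gaussian shocks, bounded loadings, and $|\mu_*|$ bounded away from zero. If $J^2=o(T)$, then $\mathbb P(\mu_*\in I_\alpha)\to0$ for every sequence of log-concave priors.*

The reason is that the donors' shocks in period $T+1$ contribute an error of order at least $J^{-1/2}$, while the posterior standard deviation is $O_p(\sqrt{J/T})$.

### 3.3. Bernstein–von Mises result for the signal

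We first define the limiting constants. For $k>0$ and $\ell\in\mathbb R$, or for $k=0$ and $\ell>0$, let $m(k,\ell)$ and $v(k,\ell)$ be the mean and variance of the density
$$p_{k,\ell}(u)\propto u^{a-1}e^{-ku^2/2-\ell u},\qquad u>0.$$
Put $h=(1,b')'$ and $t_-=\max(-t,0)$. For $\kappa\in[0,\infty]$ and $\vartheta\in\mathbb R^{r+1}$, define
$$
\big(M(\vartheta),U(\vartheta)\big)=
\begin{cases}
(m,v)\big(\kappa\sigma^2,\ (1+\kappa)\vartheta'h-\sqrt\kappa\,\sigma Z\big),&\kappa<\infty,\\[2pt]
\big((\vartheta'h)_-/\sigma^2,\ 0\big),&\kappa=\infty.
\end{cases}
$$
Choose $\vartheta$ so that $\mathbb EM=1$ and $\mathbb EMb=0$. For $\kappa=0$ we take $\vartheta=a(1,\eta')'$, which gives $M=\rho$. For $\kappa>0$, the proof shows that a solution exists and that all solutions give the same $(M,U)$. Set
$$V^F_\kappa=\mathbb E[\sigma^2M^2],\qquad V^B_\kappa=\mathbb E[\sigma^2U],\qquad\beta=a\,f'\Sigma^{-1}\eta.$$

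**Theorem 3 (BvM on the simplex).** *Assume A1–A3, $J=o(T)$, $\pi=\mathrm{Dir}(a)$, and either B1 or B2. Then*
$$\big\|\Pi(x'w\in\cdot\,)-N(\hat\mu,\hat V)\big\|_{TV}\overset p\to0,$$
*and $\hat V$ is of exact order $\min(1/J,\,J/n)$ in probability. If, in addition, $n/J^2\overset p\to\kappa\in[0,\infty]$, then:*

1. *The posterior variance satisfies $J\hat V\overset p\to V_\kappa^B$.*

2. *The posterior mean satisfies*
$$\hat\mu-\mu_*=\frac Jn\{\beta+o_p(1)\}+\frac{\zeta_J}{\sqrt J},\qquad\zeta_J\overset d\to N(0,V_\kappa^F).$$

3. *We have $0<V^F_\kappa<\infty$ and $V_0^F=\mathbb E[\sigma^2\rho^2]$. The ratio $V_\kappa^B/V_\kappa^F$ equals $1/a$ if $\kappa=0$, lies in $(0,1/a)$ if $0<\kappa<\infty$, and equals zero if $\kappa=\infty$.*

Total variation is invariant under rescaling, so the approximation holds at the scale of the vanishing posterior spread.

The case $a=1$, $\kappa=0$ has a simple interpretation. The likelihood balances the loadings but says almost nothing about any single weight. The weights then behave like independent exponential variables whose means are the empirical likelihood weights. The variance of an exponential variable is its squared mean, so the posterior variance reproduces the sampling variance. In effect, the posterior runs the Bayesian bootstrap of Rubin (1981) on the donors' unobserved shocks. This is why their variances need not be known or equal.

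### 3.4. Coverage of credible intervals

Let $z$ be the $1-\alpha/2$ standard normal quantile.

**Corollary 3.1 (Standard likelihood).** *Assume A1–A3, B1, $J=o(T)$ and $\pi=\mathrm{Dir}(1)$. The limiting coverage is as follows.*

| Regime | Limit of $\mathbb P(\mu_*\in I_\alpha)$ |
|---|---|
| $T\ll J^{3/2}$ and $\beta\ne0$ | $0$ |
| $T/J^{3/2}\to c\in(0,\infty)$ | $\mathbb P\big(\lvert Z+\sigma_1^2\beta/(c\sqrt{V_0^F})\rvert\le z\big)$ |
| $J^{3/2}\ll T\ll J^2$ | $1-\alpha$ |
| $T/(\sigma_1^2J^2)\to\kappa\in(0,\infty)$ | $\mathbb P\big(\lvert Z\rvert\le z\sqrt{V_\kappa^B/V_\kappa^F}\big)<1-\alpha$ |
| $J^2\ll T$ | $0$ |

*In particular, if $\beta\neq0$, coverage tends to $1-\alpha$ if and only if $J^{3/2}\ll T\ll J^2$.*

With too few periods, the prior's pull towards equal weights creates a dominant bias. With too many, the likelihood suppresses the variation in the weights that was standing in for the donors' shocks. The flat prior is essential: for $a>1$, Theorem 3 turns the middle entry into $\mathbb P(|Z|\le z/\sqrt a)$.

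Both thresholds depend on $n$, which the researcher controls through $\sigma_y$.

**Corollary 3.2 (Tempered likelihood).** *Assume A1–A3, $J\log J=o(T)$ and $\pi=\mathrm{Dir}(1)$. Fix any $c>0$ and set*
$$\sigma_y^2=\frac{c\,T}{J^{3/2}\omega^{1/4}},\qquad\omega=\min\Big\{J,\ \frac T{J\log J}\Big\}.$$
*Then $\sqrt J(\hat\mu-\mu_*)\overset d\to N(0,V_0^F)$. The posterior law of $\sqrt J(x'w-\hat\mu)$ converges to the same limit in total variation, in probability, and*
$$\mathbb P(\mu_*\in I_\alpha)\to1-\alpha.$$
*If the shocks are Gaussian, the total variation distance between the finite-sample law of $\hat\mu-\mu_*$ and the posterior law of $x'w-\hat\mu$ also tends to zero in probability.*

The rule requires no estimate of the factors, of their number, or of any variance.

### 3.5. Unknown variance

The `bsynth` package places a half-normal prior on $\sigma_y$. The next result covers that prior, for the model without covariates, predictor weights or a Gaussian process term.

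**Theorem 4 (Hierarchical model).** *Assume A1–A3 and $J=o(T)$. Let $w\sim\mathrm{Dir}(1)$. Independently, give $\sigma_y^{-2}$ a fixed bounded prior density that is continuous and positive at $\sigma_1^{-2}$. There is a statistic $\hat\sigma_y$ satisfying B1 such that the marginal posterior of $w$ is within $O_p(\sqrt{J/T})$ in total variation of the posterior with $\sigma_y=\hat\sigma_y$. Consequently Corollary 3.1 holds for the hierarchical model.*

## 4. Conclusion

The predictive agreement between Bayesian and frequentist synthetic controls holds under $J=o(T)$. Under the same rate and overlap, a Dirichlet posterior for the synthetic outcome is normal at its own scale. Its calibration is more delicate. The flat prior is calibrated when $J^{3/2}\ll T\ll J^2$, and tempering extends this to $J\log J=o(T)$.

The results are asymptotic and assume independent shocks and a fixed number of factors. Theorem 3 does not cover treated units on the edge of the donor pool or priors with $a<1$. We have not shown that the logarithm in Corollary 3.2 is necessary.

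# Appendix

Let $F$ be the $T\times r$ matrix of pre-treatment factors. Let $\epsilon_1$ and $\mathcal E$ hold the pre-treatment shocks of the treated unit and of the donors. Let $e$ hold the donors' shocks in period $T+1$. It is independent of $\Pi$, and $\mathbb E_e$ integrates over $e$ alone.

Put $B=(b_j)_j$, $\Omega=\operatorname{diag}(\sigma_j^2)$ and $\|s\|_S^2=s'Ss$. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. Positive constants $c,C$ may change from line to line. Convex functions may take the value $+\infty$.

## A.1. Auxiliary results

We use the following published facts.

**(F1)** If nonnegative measurable functions on a Euclidean space satisfy $g((s+t)/2)^2\ge g_1(s)g_2(t)$ for all $s,t$, then $(\int g)^2\ge\int g_1\int g_2$. Linear images and convolutions of log-concave laws are log-concave (Prékopa 1973).

**(F2)** Let $P\propto e^{-\Psi}$ on an affine space. Suppose $\Psi-|\cdot|^2/2$ is convex for a Euclidean norm $|\cdot|$ with dual norm $|\cdot|_*$. Then $\operatorname{Var}_P(s'w)\le|s|_*^2$. If $dP_0/dP$ is smooth and positive, the quadratic Wasserstein distance in this norm satisfies
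$$W_2^2(P_0,P)\le2\,\mathrm{KL}(P_0\|P)\le\mathbb E_{P_0}\big|\nabla\log(dP_0/dP)\big|_*^2$$
(Brascamp and Lieb 1976; Bobkov and Ledoux 2000).

**(F3)** If log-concave laws on $\mathbb R$ converge weakly to a nondegenerate normal law, they converge in total variation and in all moments (Schuhmacher, Hüsler and Dümbgen 2011). The fourth central moment of a log-concave law on $\mathbb R$ is at most a universal constant times its squared variance (Borell 1974).

**(F4)** If $P\propto e^{-\Psi}$ is log-concave in dimension $d$, then $\operatorname{Var}_P\Psi\le d$ (Fradelizi, Madiman and Wang 2016).

**(F5)** Under A2 and $J=O(T)$, $\|\mathcal E'\mathcal E/T-\Omega\|=O_p(\sqrt{J/T})$ (Vershynin 2018, Theorem 4.6.1).

The first lemma is also known (Fradelizi 1997; Bobkov and Madiman 2011). We include the short proof.

**Lemma A.1 (Mean potential).** *If $w$ has density proportional to $e^{-\Psi}$ on a $d$-dimensional affine space, with $\Psi$ convex, then*
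$$\Psi(\mathbb Ew)\le\mathbb E\Psi(w)\le\inf\Psi+d.$$

*Proof.* The first inequality is Jensen's. Fix $w_0$ with $\Psi(w_0)<\infty$ and $t\in(0,1)$. The substitution $w\mapsto tw+(1-t)w_0$ and convexity give $\int e^{-\Psi}\ge t^d\int e^{-t\Psi-(1-t)\Psi(w_0)}$. Hence $\mathbb Ee^{(1-t)(\Psi(w)-\Psi(w_0))}\le t^{-d}$. Apply Jensen's inequality and let $t\uparrow1$. ∎

The next lemma bounds the effect of imposing a few linear constraints, exactly or through a penalty. Its proof adapts the argument of Maurey (1991) and Bobkov and Ledoux (2000) to parallel sections.

**Lemma A.2 (Linear constraints).** *Let $\nu\propto e^{-\Psi}$ on an open convex subset of $\mathbb R^J$, where $\Psi$ is finite and $\Psi-k\|\cdot\|^2/2$ is convex for some $k>0$. Let $H:\mathbb R^J\to\mathbb R^d$ be linear and onto, with $d<J$, and put $s_0=\mathbb E_\nu Hw$. Let $\mathcal A\subset\mathbb R^d$ be an affine subspace containing $s_0$. Let $G:\mathcal A\to[0,\infty)$ be convex, with $G(s_0)=0$. If $\Pi_0$ has density proportional to $e^{-\Psi(w)-G(Hw)}$ on $H^{-1}\mathcal A$, then*
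$$\mathbb E_{\Pi_0}G(Hw)\le2d,\qquad W_2^2(\Pi_0,\nu)\le12d/k.$$

*Proof.* Under $\nu$, the vector $Hw$ has the bounded log-concave density $p(s)\propto\int_{Hw=s}e^{-\Psi}$. Put $\phi=\log(\sup p/p)\ge0$. By Lemma A.1,
$$\phi(s_0)\le\mathbb E_\nu\phi(Hw)\le d.$$
Under $\Pi_0$, $Hw$ has density proportional to $e^{-\phi-G}$ on $\mathcal A$. A second use of Lemma A.1 gives
$$\mathbb E_{\Pi_0}(\phi+G)(Hw)\le\phi(s_0)+d\le2d.$$
This proves the first claim.

The two measures have the same conditional law $\nu_s$ given $Hw=s$. Fix $s,t$ with $p(s)p(t)>0$. Take bounded continuous functions $g_1,g_2$ on the two sections with $g_1(w_1)+g_2(w_2)\le k\|w_1-w_2\|^2/4$. Strong convexity gives
$$e^{-2\Psi((w_1+w_2)/2)}\ge e^{-\Psi(w_1)+g_1(w_1)}\,e^{-\Psi(w_2)+g_2(w_2)}.$$
All sections are translates of $\ker H$. So (F1) and Jensen's inequality yield
$$p\big(\tfrac{s+t}2\big)^2\ge p(s)\,p(t)\exp\big(\mathbb E_{\nu_s}g_1+\mathbb E_{\nu_t}g_2\big).$$
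Taking the supremum over $g_1,g_2$ and using Kantorovich duality,
$$\tfrac k4W_2^2(\nu_s,\nu_t)\le\phi(s)+\phi(t).$$
Average $s$ over the law of $Hw$ under $\Pi_0$, and $t$ over its law under $\nu$. Joint convexity of $W_2^2$ gives $W_2^2(\Pi_0,\nu)\le(4/k)(2d+d)$. ∎

**Lemma A.3 (One weight).** *The functions $m$ and $v$ are continuous on their domain, and $m$ is strictly decreasing in $\ell$. Moreover:*

1. *$m(0,\ell)=a/\ell$, and $m\le a/\ell$ whenever $\ell>0$.*
2. *$av\le m^2$, with equality if and only if $k=0$.*
3. *If $k>0$, then $v\le1/k$ and $0\le m-\ell_-/k\le\sqrt{a/k}$.*
4. *$kv\to1$ as $\ell/\sqrt k\to-\infty$.*

*Proof.* Continuity follows from dominated convergence, and $\partial_\ell m=-v<0$. Let $m^{(i)}$ be the $i$th moment. Integration by parts gives
$$a=\ell m+km^{(2)},\qquad(a+1)m=\ell m^{(2)}+km^{(3)}.$$
The first identity gives (1). Eliminating $\ell$ gives $m^2-av=k\{m\,m^{(3)}-(m^{(2)})^2\}$. The term in braces is positive by the Cauchy–Schwarz inequality, which proves (2).

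By (F2), $v\le1/k$. Since $a\ge1$, we get $km^2+\ell m=a-kv\in[0,a]$. Solving for $m>0$ gives (3).

For (4), put $t=-\ell/\sqrt k$. The variable $\sqrt k\,u-t$ has density proportional to $(1+s/t)^{a-1}e^{-s^2/2}$ on $s>-t$. Its variance tends to one by dominated convergence. ∎

## A.2. Proof of Theorem 1

Put $A=[F\ \ \mathcal E]$, and let $g(w)$ stack $\Lambda w-\lambda_1$ on $w$. Then
$$y_1-Xw=\epsilon_1-Ag(w),\qquad x'w-\mu_*=(f',e')\,g(w).$$
Computing second moments gives $\|F'\mathcal E\|_F+\|A'\epsilon_1\|=O_p(\sqrt{JT})$.

**Part 1.** By (F5) and $J=o(T)$, $\|A'A/T-\operatorname{diag}(S,\Omega)\|\overset p\to0$. So the eigenvalues of $A'A/T$ lie in $[c,C]$ with probability tending to one. On this event, expanding the square shows that, uniformly in $w$,
$$c\|g(w)\|^2-O_p(J/T)\le L(w)-\|\epsilon_1\|^2/T\le C\|g(w)\|^2+O_p(J/T).\tag{A.1}$$

Apply Lemma A.1 to $\Psi=nL/2+\log(\sup\pi/\pi)$. The second summand is nonnegative, so
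$$\mathbb E_\Pi L\le L(w^\circ)+\frac2n\Big(J+\log\frac{\sup\pi}{\pi(w^\circ)}\Big).$$
With (A.1) and B1, this gives $\mathbb E_\Pi\|g\|^2=O_p(\varepsilon^2)$. Since $\mathbb E_e(x'w-\mu_*)^2\le C\|g(w)\|^2$, we obtain $\mathbb E_\Pi(x'w-\mu_*)^2=O_p(\varepsilon^2)$. This proves the claim about $\hat\mu$. It also gives
$$\|Q-N(\mu_*,\sigma_y^2)\|_{TV}\le\mathbb E_\Pi|x'w-\mu_*|/\sigma_y\overset p\to0,$$
and B1 lets us replace $\sigma_y$ by $\sigma_1$.

Finally, $L(\hat w)\le L(w^\circ)$. So (A.1) gives $\|g(\hat w)\|=O_p(\varepsilon)$ and $L(\hat w)\overset p\to\sigma_1^2$. As $\hat w$ is independent of $e$, we have $x'\hat w-\mu_*\overset p\to0$. Hence $\|\Phi^{MLE}-N(\mu_*,\sigma_1^2)\|_{TV}\overset p\to0$.

**Part 2.** On the simplex, $\Lambda w-\lambda_1=Bw$. In the coordinates $\log(w_j/w_{J+1})$, the posterior density is proportional to $\prod_jw_j^a\,e^{-nL(w)/2}$. The flow $w_j\mapsto w_je^{tb_j}/\sum_iw_ie^{tb_i}$ is a translation in these coordinates. Its velocity on the simplex is $\psi_j=w_j(b_j-Bw)$.

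For fixed data, the derivative of the log density along this flow is bounded, so it has posterior mean zero. With $\bar b=J^{-1}\sum_jb_j$, this says
$$aJ\,(\bar b-\mathbb E_\Pi Bw)=\sigma_y^{-2}\,\mathbb E_\Pi\big[(Ag(w)-\epsilon_1)'(FB\psi+\mathcal E\psi)\big].$$
We have $|B\psi|\le C$ and $\|\psi\|\le C\|w\|\le C$. Since $J\asymp T$, we also have $\|A'A\|+\|\mathcal E'\epsilon_1\|=O_p(T)$ and $|F'\epsilon_1|=O_p(\sqrt T)$. Dividing by $J$ gives
$$|\bar b|\le O_p(1)\,\mathbb E_\Pi\|g\|+o_p(1).$$
So, for some $c>0$ and all large $J$, $\mathbb E_\Pi\|g\|^2\ge c$ with probability at least $1/2$.

Put $D=\mathbb E_\Pi(x'w-\mu_*)^2$. On that event,
$$\mathbb E_eD=\mathbb E_\Pi[f^2(Bw)^2+w'\Omega w]\ge c,\qquad\mathbb E_eD^2\le\mathbb E_\Pi\mathbb E_e(x'w-\mu_*)^4\le C.$$
By the Paley–Zygmund inequality, $D$ does not tend to zero in probability. But $Q$ is log-concave, and its second moment about $\mu_*$ is $\sigma_y^2+D$. By (F3), $\|Q-N(\mu_*,\sigma_1^2)\|_{TV}\overset p\to0$ would force $D\overset p\to0$. ∎

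## A.3. Proof of Theorem 2

The eigenvalue bound for $A'A/T$ shows that, with probability tending to one,
$$(x's)^2\le C(\|f\|^2+\|e\|^2)\,\|Xs\|^2/T\qquad\text{for all }s\in\mathbb R^J.$$
Apply (F2) to $\Pi$ with $|s|=\|Xs\|/\sigma_y$. This gives $\hat V=O_p(J/T)=o_p(1/J)$. By Chebyshev's inequality, every point of $I_\alpha$ is within $o_p(J^{-1/2})$ of $\hat\mu$.

Let $\bar w=\mathbb E_\Pi w$. Given the pre-treatment data, $\hat\mu\sim N(f'\Lambda\bar w,\bar w'\Omega\bar w)$, and $|f'\Lambda\bar w|\le C\sqrt J\|\bar w\|$. Fix a small $c>0$.

If $\|\bar w\|\le c/\sqrt J$, the conditional mean is at most $|\mu_*|/2$ in absolute value and the conditional variance is $O(1/J)$. Otherwise, the conditional density is at most $C\sqrt J$. Thus, for every $t>0$,
$$\mathbb P\big(|\hat\mu-\mu_*|\le t/\sqrt J\big)\le Ct+o(1).$$
Let $t\downarrow0$. ∎

## A.4. Proof of Theorem 3

Put $\kappa_J=n/J^2$ and $\gamma=n/(J\sqrt T)$. By passing to subsequences, we may assume throughout that $\kappa_J\overset p\to\kappa\in[0,\infty]$. Under B1, $\gamma^2=\kappa_J/\sigma_y^2$. Under B2, $\kappa=0$ and $\gamma^2\log J\to0$.

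**Step 1: Reduction to fixed pre-treatment data.** Let $P_F$ project on the columns of $F$. Define
$$R=(F'F)^{-1}F'\mathcal E,\qquad R_1=(F'F)^{-1}F'\epsilon_1,\qquad\hat B=(\hat b_j)_j=B+R-R_1\mathbf 1',$$
$$\hat\Omega=\mathcal E'(I-P_F)\mathcal E/T,\qquad\xi=\mathcal E'(I-P_F)\epsilon_1/\sqrt T.$$
On the simplex, $Xw-y_1=F\hat Bw+(I-P_F)(\mathcal Ew-\epsilon_1)$. Therefore
$$\Pi(dw)\propto\prod_jw_j^{a-1}\exp\Big(-\frac n2\|\hat Bw\|_S^2-\frac n2w'\hat\Omega w+\gamma J\xi'w\Big)dw.\tag{A.2}$$

The following statements hold in probability.

- **(G1)** $\|\hat\Omega-\Omega\|+\|R\|_F=O(\sqrt{J/T})$, $\|R_1\|=O(T^{-1/2})$, and $J^{-1}\sum_j\xi_j^8=O(1)$.
- **(G2)** The empirical distribution of $(\hat b_j,\sigma_j,\xi_j)$ converges weakly to the law of $(b,\sigma,\sigma_1\sigma Z)$.
- **(G3)** Under B1, $\sigma_y\to\sigma_1$. Under B2, $\gamma\max_j|\xi_j|\to0$.

The bounds on $R$ and $R_1$ follow from second moments, and they imply $\max_j\|\hat b_j-b_j\|\to0$. The bound on $\hat\Omega=\mathcal E'\mathcal E/T-R'SR$ follows from (F5).

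Next write $\xi_j=\sum_tq_t\epsilon_{jt}$, with $q=(I-P_F)\epsilon_1/\sqrt T$. Since $\mathbb E\|P_F\epsilon_1\|^2=r\sigma_1^2$, we have $\|q\|\overset p\to\sigma_1$ and $\max_t|q_t|\overset p\to0$. Given $\epsilon_1$, the $\xi_j$ are independent, with sub-Gaussian norms at most $C\|q\|$. This gives the moment bound in (G1), and $\max_j|\xi_j|=O_p(\sqrt{\log J})$ gives (G3). By the Berry–Esseen theorem, the conditional law of $\xi_j$ approaches $N(0,\sigma_1^2\sigma_j^2)$ uniformly in $j$. Chebyshev's inequality, applied to averages of bounded Lipschitz functions, then gives (G2).

On events of probability arbitrarily close to one, (G1)–(G3) hold with non-random constants and non-random rates of convergence. It therefore suffices to prove the theorem along an arbitrary fixed sequence of pre-treatment data sets satisfying (G1)–(G3). From now on the only sampling randomness is in $e$.

**Step 2: A product measure.** Put $h_j=(1,\hat b_j')'$. For $\vartheta=(\vartheta_0,\vartheta_1')'$, define
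$$k_j=\kappa_J\sigma_j^2,\qquad\ell_j(\vartheta)=(1+\kappa_J)\vartheta'h_j-\gamma\xi_j,\qquad(m_j,v_j)(\vartheta)=(m,v)\big(k_j,\ell_j(\vartheta)\big).$$
We look for a zero of
$$\Gamma_J(\vartheta)=\begin{pmatrix}1\\ (J/n)(1+\kappa_J)S^{-1}\vartheta_1\end{pmatrix}-\frac1J\sum_jm_j(\vartheta)h_j.$$
This map is the gradient of a smooth convex function. Since $(J/n)(1+\kappa_J)=J/n+1/J\to0$, its natural limit is
$$\Gamma(\vartheta)=\mathbb E\big[\{\rho-M(\vartheta)\}h\big].$$
By A3, $\mathbb Ehh'$ is positive definite.

We first find a closed ball $\mathcal N$, with centre $\vartheta^\circ$, such that
$$(\vartheta-\vartheta^\circ)'\Gamma(\vartheta)>0\quad\text{on }\partial\mathcal N.\tag{A.3}$$

If $\kappa=0$, take $\vartheta^\circ=a(1,\eta')'$. By A3, we can choose the radius and $c_1>0$ so that $\vartheta'h_j\ge2c_1$ on $\mathcal N$ for all $j$ and large $J$. Then (A.3) holds because $M(\vartheta^\circ)=\rho$ and $M$ is strictly decreasing in $\vartheta'h$.

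If $\kappa>0$, take $\vartheta^\circ=0$. For a unit vector $s$, the variable $\{\rho-M(ts)\}s'h$ is nondecreasing in $t$. By Lemma A.3, or directly when $\kappa=\infty$, it tends to $\rho s'h$ where $s'h>0$ and to $+\infty$ where $s'h<0$. By monotone convergence, $s'\Gamma(ts)>0$ for large $t$. Continuity in $s$, monotonicity in $t$ and compactness of the sphere give one radius that works for all $s$.

We next show that, for large $J$,
$$\sup_{\vartheta\in\mathcal N}m_j(\vartheta)\le C(1+\xi_j^2)\quad\text{for all }j.\tag{A.4}$$
If $\kappa>0$, this follows from Lemma A.3(3), since $1/\kappa_J$ and $\gamma/\kappa_J$ are bounded. If $\kappa=0$ and $\gamma|\xi_j|\le c_1$, then $\ell_j\ge c_1$ and $m_j\le a/c_1$. Under B2 this covers every $j$. In the remaining case, B1 holds, $\kappa=0$ and $\gamma|\xi_j|>c_1$. Then $\kappa_J^{-1/2}\le C|\xi_j|$, and Lemma A.3(3) gives
$$m_j\le\gamma|\xi_j|/k_j+\sqrt{a/k_j}\le C(1+|\xi_j|)\,\kappa_J^{-1/2}\le C(1+\xi_j^2).$$

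Let $\vartheta_J\to\vartheta$ in $\mathcal N$. By (G2) and the extended continuous mapping theorem, the empirical distribution of $(h_j,\sigma_j,m_j(\vartheta_J),v_j(\vartheta_J))$ converges to the law of $(h,\sigma,M(\vartheta),U(\vartheta))$. For $\kappa<\infty$ this uses continuity of $(m,v)$. For $\kappa=\infty$ it uses Lemma A.3(3) and $\gamma/\kappa_J\to0$. Moreover, (A.4), (G1) and $v_j\le m_j^2$ give
$$\sup_{\mathcal N}\ \frac1J\sum_j(m_j^4+v_j^2)=O(1).\tag{A.5}$$
So the averages of $m_jh_j$, $\sigma_j^2m_j^2$ and $\sigma_j^2v_j$ converge to the corresponding finite expectations. In particular, $\Gamma_J\to\Gamma$ uniformly on $\mathcal N$.

It follows that $\Gamma_J$ satisfies (A.3) for large $J$. The convex function with gradient $\Gamma_J$ then attains its minimum over $\mathcal N$ at an interior point $\hat\vartheta$, where $\Gamma_J(\hat\vartheta)=0$. Every limit point of $\hat\vartheta$ is a zero of $\Gamma$.

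Two zeros $\vartheta,\tilde\vartheta$ of $\Gamma$ satisfy
$$\mathbb E\big[\{M(\vartheta)-M(\tilde\vartheta)\}(\vartheta-\tilde\vartheta)'h\big]=0.$$
By monotonicity, $M(\vartheta)=M(\tilde\vartheta)$ almost surely. If $\kappa<\infty$, strict monotonicity gives $\vartheta=\tilde\vartheta$. Hence the constants of Section 3.3 are well defined, and $\hat\vartheta\to a(1,\eta')'$ when $\kappa=0$. Part 3 of the theorem follows from $\mathbb EM=1$ and Lemma A.3(2).

From now on, evaluate $\ell_j$, $m_j$ and $v_j$ at $\hat\vartheta$. Let $\nu$ be the law of $\tilde w=(u_j/J)_j$, where the $u_j$ are independent with densities $p_{k_j,\ell_j}$. Put $\bar m=(m_j/J)_j$ and $\tau^2=J^{-2}\sum_j\sigma_j^2v_j$. We have shown that
$$J\tau^2\to V_\kappa^B,\qquad J\,\bar m'\Omega\bar m\to V_\kappa^F.\tag{A.6}$$
We also have
$$\tau^2\asymp\frac1{J(1+\kappa_J)}\asymp\min\Big(\frac1J,\frac Jn\Big),\qquad\frac{\sum_jv_j^2}{(\sum_jv_j)^2}=O(1/J).\tag{A.7}$$
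For $\kappa<\infty$, this follows from (A.5) and (A.6). For $\kappa=\infty$, we have $v_j\le C/\kappa_J$ for all $j$. Since $\mathbb EM=1$, a fraction of donors bounded away from zero has $\hat\vartheta'h_j\le-c$ and $|\xi_j|\le C$. For these donors $\ell_j/\sqrt{k_j}\to-\infty$ uniformly, so $v_j\ge c/\kappa_J$ by Lemma A.3(4). This proves (A.7).

**Step 3: Coupling the posterior to $\nu$.** Let $H$ have columns $h_j$. It is onto for large $J$, because $HH'/J\to\mathbb Ehh'$. On the positive orthant, $\nu$ has density proportional to
$$\prod_jw_j^{a-1}\exp\Big(-\frac n2w'\Omega w+\gamma J\xi'w-J(1+\kappa_J)\hat\vartheta'Hw\Big).$$
The equation $\Gamma_J(\hat\vartheta)=0$ says that
$$\mathbb E_\nu Hw=(1,s_*')',\qquad s_*=(J/n)(1+\kappa_J)S^{-1}\hat\vartheta_1.$$

Apply Lemma A.2 with $k=n\underline\sigma^2$, $d=r+1$, $\mathcal A=\{1\}\times\mathbb R^r$ and $G(1,s)=n\|s-s_*\|_S^2/2$. On $H^{-1}\mathcal A$, the term in $\hat\vartheta_0$ is constant. The term in $\hat\vartheta_1$ cancels the linear part of $G$, because $nSs_*=J(1+\kappa_J)\hat\vartheta_1$. So $\Pi_0$ is exactly (A.2) with $\Omega$ in place of $\hat\Omega$, and
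$$W_2^2(\Pi_0,\nu)+\mathbb E_{\Pi_0}\|\hat Bw-s_*\|^2=O(1/n).$$
By (A.5), $\mathbb E_\nu\|w\|^2=O(1/J)$. Since $J=o(n)$, also $\mathbb E_{\Pi_0}\|w\|^2=O(1/J)$.

To pass from $\Pi_0$ to $\Pi$ we use (F2), in the spirit of the mean-field bounds of Lacker, Mukherjee and Yeung (2024). For large $J$, $\hat\Omega\succeq\underline\sigma^2I/2$. So (F2) applies to $\Pi$ with the norm
$$|s|^2=n\big(\underline\sigma^2\|s\|^2/2+\|\hat Bs\|_S^2\big).$$
The gradient of $\log(d\Pi_0/d\Pi)$ is $n(\hat\Omega-\Omega)w$. Hence the squared Wasserstein distance in this norm is at most
$$2n\,\underline\sigma^{-2}\|\hat\Omega-\Omega\|^2\,\mathbb E_{\Pi_0}\|w\|^2=O(n/T).$$
This norm controls both $w$ and $\hat Bw$. Gluing the two couplings gives $w\sim\Pi$ and $\tilde w\sim\nu$, jointly independent of $e$, with
$$\mathbb E\|w-\tilde w\|^2+\mathbb E\|\hat Bw-s_*\|^2=O(1/n+1/T)=o(\tau^2).\tag{A.8}$$
For the last equality, (A.7) gives
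$$\frac{1/n+1/T}{\tau^2}\asymp\frac Jn+\frac1J+\frac JT+\frac{J\kappa_J}T.$$
The final term equals $1/(J\sigma_y^2)$, which vanishes under B1. Under B2 it is $o(J/T)$.

**Step 4: The posterior limit.** On the simplex, $x'w=\mu_*+f'(\hat Bw-Rw+R_1)+e'w$. Define
$$\mu^\dagger=\mu_*+f'(s_*-R\bar m+R_1)+e'\bar m.$$
Then
$$x'w-\mu^\dagger=e'(\tilde w-\bar m)+\big\{e'(w-\tilde w)+f'(\hat Bw-s_*)-f'R(w-\bar m)\big\}.$$
By (A.8), $\mathbb E\|w-\bar m\|^2=O(\tau^2)$. Since $\|R\|\to0$, (A.8) also shows that the term in braces has second moment $o(\tau^2)$, jointly over $e$ and the coupling.

Given $e$, the first term is a sum of independent centred variables with total variance $J^{-2}\sum_je_j^2v_j$. By (A.7), the ratio of this quantity to $\tau^2$ has mean one and variance $O(1/J)$ under $\mathbb E_e$. By (F3), the sum of the fourth moments, divided by $\tau^4$, is at most
$$C\sum_je_j^4v_j^2\Big/\Big(\sum_jv_j\Big)^2=O_p(1/J).$$
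Lyapunov's theorem shows that the posterior law of $(x'w-\mu^\dagger)/\tau$ converges weakly to $N(0,1)$, in probability.

This law is log-concave by (F1). Applying (F3) along almost surely convergent subsequences gives convergence in total variation, together with
$$(\hat\mu-\mu^\dagger)/\tau\overset p\to0,\qquad\hat V/\tau^2\overset p\to1.$$
With (A.6) and (A.7), this proves the normal approximation, the order of $\hat V$, and part 1.

**Step 5: The sampling limit.** We have $\tau=O(J^{-1/2})$ and $\|R\bar m\|+\|R_1\|=O(T^{-1/2})$. Hence
$$\hat\mu-\mu_*=f's_*+e'\bar m+o_p(J^{-1/2}).$$
By (A.5), (A.6) and Lyapunov's theorem, $\sqrt J\,e'\bar m\overset d\to N(0,V_\kappa^F)$.

If $\kappa=0$, then $\hat\vartheta_1\to a\eta$, so $f's_*=(J/n)\{\beta+o(1)\}$. If $\kappa>0$, both $f's_*$ and $(J/n)\beta$ are $O(1/J)$, and their difference can be absorbed into $\zeta_J/\sqrt J$. This proves part 2. ∎

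## A.5. Proof of Corollaries 3.1 and 3.2

By Theorem 3, the endpoints of $I_\alpha$ are $\hat\mu\pm\{z+o_p(1)\}\sqrt{\hat V}$. If $J^{3/2}/n\overset p\to d<\infty$ and $n/J^2\overset p\to\kappa$, the coverage therefore tends to
$$\mathbb P\Big(\big|d\beta+\sqrt{V_\kappa^F}\,Z\big|\le z\sqrt{V_\kappa^B}\Big).$$
If $J^{3/2}/n\overset p\to\infty$ and $\beta\ne0$, then $\sqrt J|\hat\mu-\mu_*|\overset p\to\infty$ while $J\hat V=O_p(1)$. The coverage then tends to zero.

Under B1, $n/T\overset p\to\sigma_1^{-2}$, which gives the table. Any sequence that violates $J^{3/2}\ll T\ll J^2$ has a subsequence in one of the other four rows. When $\beta\neq0$, each of those limits is below $1-\alpha$. This proves Corollary 3.1.

In Corollary 3.2, $\omega\to\infty$ and $n=J^{3/2}\omega^{1/4}/c$. Hence
$$J^{3/2}\ll n\le J^{7/4}/c,\qquad\frac{n^2\log J}{TJ^2}\le\frac1{c^2\omega^{1/2}}\to0.$$
So B2 holds with $d=0$, and $V_0^B=V_0^F$ because $a=1$. This gives all claims but the last.

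With Gaussian shocks, $\sqrt J(\hat\mu-\mu_*)$ is normal given the pre-treatment data. By Step 5, this conditional law converges weakly to $N(0,V_0^F)$, and hence in total variation, in probability. Averaging over the pre-treatment data gives convergence in total variation of the unconditional law. The triangle inequality completes the proof. ∎

## A.6. Proof of Theorem 4

Let $t=\sigma_y^{-2}$ and $\mathcal L=TL/2$, and let $\Pi_t$ be the posterior of $w$ given $t$. The marginal posterior density of $t$ is proportional to its prior density times $e^{\chi(t)}$, where
$$\chi(t)=\frac T2\log t+\log\int_{\Delta^J}e^{-t\mathcal L(w)}dw.$$
We have $\chi'(t)=T/(2t)-\mathbb E_{\Pi_t}\mathcal L$ and $\chi''(t)=-T/(2t^2)+\operatorname{Var}_{\Pi_t}\mathcal L$. Lemma A.1 and (F4) give
$$0\le\mathbb E_{\Pi_t}\mathcal L-\min_{\Delta^J}\mathcal L\le J/t,\qquad\operatorname{Var}_{\Pi_t}\mathcal L\le J/t^2.$$

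By (A.1), applied with the weights of Section 2.3, $\min_{\Delta^J}L\overset p\to\sigma_1^2$. So, with probability tending to one, $\chi$ is strictly concave and has a maximizer $\hat t$ satisfying
$$T/2-J\le\hat t\,\min_{\Delta^J}\mathcal L\le T/2.$$
Thus $\hat\sigma_y=\hat t^{-1/2}$, defined arbitrarily off this event, satisfies B1.

Integrating the bounds on $\chi''$ twice gives, for $y>0$,
$$(T/2-J)(y-1-\log y)\le\chi(\hat t)-\chi(y\hat t)\le(T/2)(y-1-\log y).$$
The prior density is bounded above, and it is bounded below near $\hat t$ with probability tending to one. The posterior density of $y=t/\hat t$ is therefore at most
$$C\sqrt T\exp\{-(T/2-J)(y-1-\log y)\}.$$
Hence the posterior mean of $|\log y|$ is $O_p(T^{-1/2})$.

For every measurable set $K$,
$$|\partial_t\Pi_t(K)|=|\operatorname{Cov}_{\Pi_t}(\mathbf 1_K,\mathcal L)|\le\sqrt J/(2t).$$
So $\|\Pi_t-\Pi_{\hat t}\|_{TV}\le\sqrt J\,|\log(t/\hat t)|/2$. Averaging over the posterior of $t$ gives the bound $O_p(\sqrt{J/T})$.

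By Theorem 3, the hierarchical posterior of $x'w$ is then within $o_p(1)$ in total variation of $N(\hat\mu,\hat V)$, computed at $\hat\sigma_y$. The argument of Section A.5 applies unchanged. ∎
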